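\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ov}{\overline}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}

\begin{document}

\title{Decentralized control of DC grids:\\ voltage limits at all times and nearly exponential convergence to the welfare optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a welfare problem in islanded Direct Current (DC) smart grids with resistive-inductive lines. The demand of each prosumer is a convex function of its voltage, so constant-power loads are allowed. First, we design a local feedback that keeps every voltage strictly inside its band at all times, provided it starts there. Second, we add an optimizer that uses neither communication nor line data, and that suppresses the effect of line transients through a dyadic probing schedule. The grid converges to the exact constrained optimum, even if this lies on a voltage limit, with error $O(\exp(-ct/(\log t)^{1+\delta}))$. Here $\delta>0$ is chosen freely and $c$ does not depend on the grid, although the prefactor does. With neighbor communication and known line resistances, the convergence is exponential. Third, we give conditions under which no controller that comes to rest can be optimal for unknown lines. The convergence results assume known local filters and loads, exact local measurements including the voltage derivative, unsaturated sources, clocks with equal rates, and that no source with a non-affine load absorbs current at the optimum.
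\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} an islanded DC smart grid, prosumers must decide how much current each of them generates and how much demand each of them gives up. These decisions interact through the lines. Exchanging current requires voltage differences, whereas appliances tolerate only a narrow voltage band. A controller should therefore reach the best admissible compromise without leaving the band on the way.

Cucuzzella \emph{et al.}~\cite{source} express this compromise as a welfare problem whose weights reflect the prosumers' motives. They interconnect the grid with a distributed primal-dual controller, and their main result \cite[Proposition~3]{source} is global convergence of the closed loop to an equilibrium. That result has four limitations. The equilibrium is optimal for a cost that contains an additional penalty \cite[Remark~3]{source}. The voltage and load limits are posed only at steady state and are left out of the analysis. The loads are independent of the voltage. Finally, the controller needs the line resistances and a communication link along every line.

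These issues have been addressed separately in the literature. The scheme in \cite{abdolmaleki} achieves economic dispatch and regulates the average voltage, with global stability in the absence of constant-power loads. In \cite{wanglow}, projections keep the optimization variables within their limits. The controller in \cite{skaga} guarantees voltage containment at all times, but its steady state no longer satisfies the optimality conditions when its leakage term is active. All three rely on communication. For general plants, \cite{safe} enforces state constraints during feedback optimization by means of barrier functions built from a model of the plant.

Other works reduce the information that the controller needs. The communication-free controller in \cite{nash} reaches a Nash equilibrium, which is in general suboptimal. The model-free controller in \cite{modelfree} uses consensus and reaches a neighborhood of the optimum. The closest work in this respect is \cite{powertalk}, where converters perturb their droop parameters in synchronized slots so that each of them can estimate the whole grid. There, the grid is assumed to reach a steady state in every slot.

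To the best of our knowledge, no earlier result removes the four limitations together. The contributions of this paper are the following:
\begin{itemize}
\item[(1)] We give a local feedback that keeps the physical voltages inside their bands and tracks exponentially any constant reference in the closed bands, for all positive gains and all lines (Proposition~\ref{prop:inner}).
\item[(2)] We show that the welfare problem has an exact convex reformulation for all convex demands, provided that no source with a non-affine load absorbs current at the optimum (Lemma~\ref{lem:convex}). With the communication and line data of \cite{source}, this yields exponential convergence to the exact constrained optimum (Proposition~\ref{prop:dist}).
\item[(3)] We then remove the communication and the line data, losing only a factor $(\log t)^{1+\delta}$ in the exponent (Proposition~\ref{prop:main}, the main result). Transients are fully accounted for, and the clocks may have arbitrary constant offsets.
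\item[(4)] We show that, with unknown lines, probing cannot in general be replaced by a controller that comes to rest (Proposition~\ref{prop:rest}).
\end{itemize}
Compared with \cite{source}, each prosumer additionally uses its filter inductance, the derivative of its voltage and, in (3), a clock.

Several ingredients are borrowed. Damping through the voltage derivative is used in \cite{zip}. Braking by the ratio of speed to distance appears in \cite{tang}, and our activation threshold is the usual barrier condition \cite{ames}. The convex reformulation is a form of load over-satisfaction \cite{lavaei}. That a reciprocal circuit can evaluate its own gradient underlies the adjoint network method \cite{director} and equilibrium propagation \cite{scellier,kendall}. Our schedule uses the indexing of \cite{fenwick}, and it resembles the nested gradient differences of \cite{zhou}. What we add is a storage function that accommodates the braking term up to the voltage limits, probes that need no voltage margin, and the use of such a schedule to control the errors caused by transients.

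Section~\ref{sec:model} introduces the grid and the local feedback. Section~\ref{sec:pf} states the objectives. Section~\ref{sec:ctrl} presents the optimizers and their analysis. Section~\ref{sec:rest} treats controllers that come to rest, and Section~\ref{sec:concl} concludes.

{\bf Notation}. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $[z]_+:=\max\{z,0\}$. A symbol without the prosumer index stands for the stacked vector or the diagonal matrix of the local quantities. An overline marks a value at the optimum.

\section{DC Smart Grid}
\label{sec:model}
The grid consists of $n$ prosumers joined by $m\ge1$ lines, with incidence matrix $\B\in\R^{n\times m}$. We adopt the model of \cite{source}, but let the demand depend on the voltage:
\begin{subequations}\label{eq:plant}
\begin{align}
L_s\dot I_s&=-R_sI_s-V+u_s,\\
L\dot I&=-RI-\B^\top V,\\
C\dot V&=I_s+\B I-I_l(V)u_l .
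\end{align}
\end{subequations}
The state $x:=(I_s,I,V)$ collects the generated currents, the line currents and the voltages. The inputs are the source voltages $u_s$ and the served fractions $u_l$ of the demand. The matrices $L_s,R_s,C,L,R$ are diagonal and positive definite, and $I_l(V):=\diag(I_{li}(V_i))$. As in \cite{source}, $u_s$ is not saturated and measurements are exact.

Prosumer $i$ has voltage limits $0\le V_i^{\min}<V_i^{\max}$ and a load limit $u_{li}^{\min}\in[0,1]$. We write
\begin{equation*}
\Q:=\prod_i[V_i^{\min},V_i^{\max}],\qquad \mathcal U:=\prod_i[u_{li}^{\min},1].
\end{equation*}

\begin{assumption}{\bf (Loads)}.\label{ass:loads}
Each $I_{li}$ is positive, convex and twice continuously differentiable on an open interval containing $[V_i^{\min},V_i^{\max}]$.
\end{assumption}

This covers the constant demands of \cite{source}. If $V_i^{\min}>0$, it also covers $I_{li}(V_i)=I_{0i}+G_iV_i+P_i/V_i$ with nonnegative coefficients, not all zero, and with no bound on the constant power $P_i$.

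Let $\Lap:=\B R^{-1}\B^\top$, and define the net injection $J:=I_s-I_l(V)u_l$. Prosumer $i$ can compute $J_i$ from its own measurements. By \eqref{eq:plant},
\begin{subequations}\label{eq:JI}
\begin{align}
I&=-R^{-1}(\B^\top V+L\dot I),\\
J&=\Lap V+C\dot V+\B R^{-1}L\dot I .\label{eq:J}
\end{align}
\end{subequations}
The steady states are thus parametrized by $(V,u_l)$, through $I=-R^{-1}\B^\top V$ and
\begin{equation}\label{eq:ss}
I_s=\Lap V+I_l(V)u_l,\qquad u_s=V+R_sI_s .
\end{equation}

We now close a local loop around each prosumer. Fix any gains $K_p,K_d,K_b,a>0$. Given references $w_i$ and $w_{li}$, let
\begin{subequations}\label{eq:inner}
\begin{align}
\dot u_{li}&=a(w_{li}-u_{li}),\label{eq:ul}\\
u_{si}&=V_i+R_{si}I_{si}+L_{si}\big(I_{li}'(V_i)\dot V_iu_{li}+I_{li}(V_i)\dot u_{li}\big)\nonumber\\
&\quad-L_{si}\big(K_p(V_i-w_i)+K_d\dot V_i+K_bb_i\big),\label{eq:us}
\end{align}
\end{subequations}
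where $b_i:=b_i^+-b_i^-$ and
\begin{equation*}
b_i^+:=\Big[\frac{\dot V_i}{V_i^{\max}-V_i}-a\Big]_+,\quad
b_i^-:=\Big[\frac{-\dot V_i}{V_i-V_i^{\min}}-a\Big]_+ .
\end{equation*}
The term $b_i$ brakes a voltage that approaches a limit too quickly. Since $\dot V$ does not depend on $u_s$, there is no algebraic loop.

We call an initial state \emph{admissible} if $V(0)\in\operatorname{int}\Q$ and $u_l(0)\in\mathcal U$. The initial currents are arbitrary. Let $X:=(V,\dot V,\dot I)$ and $X_v:=(v,0,0)$.

\begin{proposition}{\bf (Safety and tracking)}.\label{prop:inner}
Let Assumption~\ref{ass:loads} hold. There exist $M\ge1$ and $c\in(0,a]$ such that the following statements hold for every admissible initial state and all piecewise continuous references $w(t)\in\Q$, $w_l(t)\in\mathcal U$.
\begin{itemize}
\item[(a)] The solution to \eqref{eq:plant}, \eqref{eq:inner} exists for all $t\ge0$, with $V(t)\in\operatorname{int}\Q$ and $u_l(t)\in\mathcal U$.
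\item[(b)] For every $v\in\Q$ and $t\ge t_0\ge0$,
\begin{equation}\label{eq:iss}
\begin{split}
\|X(t)-X_v\|\le{}&Me^{-c(t-t_0)}\|X(t_0)-X_v\|\\
&+M\sup_{[t_0,t]}\|w-v\| .
\end{split}
\end{equation}
The same inequality holds with $(u_l,w_l)$ in place of $(X,w)$ and any $v_l\in\mathcal U$ in place of $X_v$ and $v$.
\item[(c)] If $w(t)\to v$, then $X(t)\to X_v$ and $b(t)\to0$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
The claims on $u_l$ follow directly from \eqref{eq:ul}. The feedback \eqref{eq:us} gives $\dot J=-K_p(V-w)-K_d\dot V-K_bb$. Hence
\begin{subequations}\label{eq:second}
\begin{align}
C\ddot V&=f-K_bb,\\
L\ddot I&=-R\dot I-\B^\top\dot V,
\end{align}
\end{subequations}
where $f:=-K_p(V-w)-K_d\dot V+\B\dot I$. The right-hand side is locally Lipschitz in $X$ for $V\in\operatorname{int}\Q$. Let $[0,t^*)$ be the maximal interval of existence in this domain.

We first prove (b) on $[0,t^*)$. Let $e:=V-v$ and
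\begin{equation*}
\theta:=\min\Big\{a,\ \frac{K_d}{2\|C\|},\ \frac{K_p}{\|\Lap\|}\Big\}.
\end{equation*}
If $b_i>0$, then $\dot V_i>a(V_i^{\max}-V_i)$, while $e_i\ge-(V_i^{\max}-V_i)$. Thus $\dot V_i+\theta e_i>0$. The case $b_i<0$ is symmetric, so
\begin{equation}\label{eq:sign}
(\dot V+\theta e)^\top b\ge0 .
\end{equation}
Consider the storage function
\begin{equation*}
S:=\tfrac12\dot V^\top C\dot V+\tfrac12\dot I^\top L\dot I+\tfrac12(K_p+\theta K_d)\|e\|^2+\theta e^\top C\dot V .
\end{equation*}
Since $\theta\|C\|\le K_d/2$, this is a positive definite quadratic form in $X-X_v$, with coefficients independent of $v$. Along \eqref{eq:second},
\begin{align*}
\dot S={}&-\theta K_p\|e\|^2-K_d\|\dot V\|^2+\theta\dot V^\top C\dot V-\dot I^\top R\dot I\\
&+\theta e^\top\B\dot I+(\dot V+\theta e)^\top\big(K_p(w-v)-K_bb\big).
\end{align*}
Using \eqref{eq:sign} and $2\theta e^\top\B\dot I\le\dot I^\top R\dot I+\theta^2e^\top\Lap e$, we obtain
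\begin{align*}
\dot S\le{}&-\tfrac12\big(\theta K_p\|e\|^2+K_d\|\dot V\|^2+\dot I^\top R\dot I\big)\\
&+K_p(\dot V+\theta e)^\top(w-v).
\end{align*}
Therefore $\dot S\le-2cS+M'\sqrt S\,\|w-v\|$ for some $c\in(0,a]$ and $M'>0$, which implies \eqref{eq:iss}.

For (a), suppose that $t^*<\infty$. By \eqref{eq:iss}, $X$ and $f$ are bounded. While $V_i$ lies in the upper half of its band, $b_i^-$ is bounded as well, and
\begin{equation*}
\frac{d}{dt}\Big(C_i\dot V_i-K_b\ln(V_i^{\max}-V_i)\Big)\le f_i+K_b(b_i^-+a).
\end{equation*}
Integrate from the last time at which $V_i$ was at the midpoint, or from $0$ if there is none. This shows that $V_i^{\max}-V_i$ is bounded away from zero on $[0,t^*)$. The lower limit is treated in the same way. Hence $X$ stays in a compact subset of the domain, which contradicts $t^*<\infty$.

For (c), $X$ is bounded, so \eqref{eq:iss} with $t_0=t/2$ gives $X\to X_v$. In particular $f\to0$ and $\dot V\to0$. Whenever $b_i^+>0$, we have $b_i^-=0$ and
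\begin{equation*}
C_i(V_i^{\max}-V_i)\,\dot b_i^+=f_i+aC_i\dot V_i-(K_b-C_i\dot V_i)b_i^+ .
\end{equation*}
Fix $\epsilon>0$. For large $t$, the right-hand side is at most $-K_b\epsilon/4$ whenever $b_i^+\ge\epsilon$. Since $V_i^{\max}-V_i$ is positive and bounded, $b_i^+$ enters $[0,\epsilon]$ in finite time and stays there. The same argument applies to $b_i^-$.
\end{IEEEproof}

\section{Problem Formulation}
\label{sec:pf}
\subsection{Welfare and constraints}
Let $\alpha,\gamma>0$ and $\beta\ge0$. Prosumer $i$ has a capacity weight $\pi_{ci}>0$, a flexibility weight $\pi_{ui}>0$ and a desired voltage $V_{di}$. We refer to \cite{source} for the choice of $\pi_{ui}$ from the prosumers' motives. The cost used there is the sum over $i$ of
\begin{equation}\label{eq:F}
\begin{split}
F_i(V_i,J_i,u_{li}):={}&g_i\big(V_i,J_i+I_{li}(V_i)u_{li}\big)\\
&+\frac{\alpha}{2\pi_{ui}}I_{li}(V_i)^2[1-u_{li}]_+^2,
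\end{split}
\end{equation}
where the positive part is immaterial on $\mathcal U$, and
\begin{equation*}
g_i(V_i,I_{si}):=\frac{\alpha I_{si}^2}{2\pi_{ci}}+\frac\beta2(V_i+R_{si}I_{si})^2+\frac\gamma2(V_i-V_{di})^2 .
\end{equation*}

\begin{objective}{\bf (Exact constrained welfare)}.\label{obj:opt}
The state and the inputs converge to the steady state \eqref{eq:ss} defined by a solution to
\begin{equation}\label{eq:opt}
\min_{V\in\Q,\ u_l\in\mathcal U}\ \sum_iF_i\big(V_i,(\Lap V)_i,u_{li}\big).
\end{equation}
\end{objective}

\begin{objective}{\bf (Limits at all times)}.\label{obj:safe}
For all $t\ge0$, $V(t)\in\operatorname{int}\Q$ and $u_l(t)\in\mathcal U$.
\end{objective}

For constant demands, \eqref{eq:opt} combines Objectives 1--3 of \cite{source}. It has a solution by compactness.

\subsection{A convex reformulation}
With constant-power loads, \eqref{eq:opt} need not be convex. We use the following condition, which is void for the loads of \cite{source}.

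\begin{assumption}{\bf (No absorption)}.\label{ass:gen}
Problem \eqref{eq:opt} has a solution $(\ov V,\ov u_l)$ such that $\ov I_{si}\ge0$ for every $i$ whose demand $I_{li}$ is not affine.
\end{assumption}

Let $\mathcal A_i:=[u_{li}^{\min},1]$ if $I_{li}$ is affine, and $\mathcal A_i:=[u_{li}^{\min},\infty)$ otherwise. Define
\begin{align*}
\varphi_i(V_i,J_i)&:=\min_{u\in\mathcal A_i}F_i(V_i,J_i,u),\\
\Phi(V)&:=\sum_i\varphi_i\big(V_i,(\Lap V)_i\big).
\end{align*}
Let $\psi_i(V_i,J_i)$ be the smaller of $1$ and the minimizer in the first line. Computing $\varphi_i$ and $\psi_i$ is a scalar piecewise quadratic problem that involves only the data of prosumer $i$.

\begin{lemma}{\bf (Hidden convexity)}.\label{lem:convex}
Under Assumption~\ref{ass:loads}, $\nabla\varphi_i$ and $\psi_i$ are locally Lipschitz, and $\Phi$ is $\gamma$-strongly convex on $\Q$. If Assumption~\ref{ass:gen} also holds, then $(\ov V,\ov u_l)$ is the only solution to \eqref{eq:opt}, $\ov V$ minimizes $\Phi$ on $\Q$, and $\ov u_l=\psi(\ov V,\Lap\ov V)$.
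\end{lemma}

\begin{IEEEproof}
The function $F_i$ has a locally Lipschitz gradient. It is strongly convex in $u$, with modulus at least $\alpha I_{li}(V_i)^2/\pi_{ci}>0$. Its minimizer over a fixed closed interval is therefore unique and locally Lipschitz in $(V_i,J_i)$. By the envelope theorem, $\nabla\varphi_i$ equals the gradient of $F_i$ in $(V_i,J_i)$ at this minimizer. This proves the regularity claims.

In the variable $d:=I_{li}(V_i)u$, the function $F_i-\gamma V_i^2/2$ equals
\begin{equation*}
g_i(V_i,J_i+d)-\frac\gamma2V_i^2+\frac{\alpha}{2\pi_{ui}}[I_{li}(V_i)-d]_+^2,
\end{equation*}
which is convex in $(V_i,J_i,d)$. The constraint $d\ge u_{li}^{\min}I_{li}(V_i)$ is convex, and $d\le I_{li}(V_i)$ is imposed only when it is affine. Minimizing over $d$ preserves convexity, so $\Phi-\gamma\|V\|^2/2$ is convex.

Now define $\varphi_i^\circ$ and $\Phi^\circ$ in the same way, with $[u_{li}^{\min},1]$ in place of $\mathcal A_i$. They are continuously differentiable, $\varphi_i^\circ\ge\varphi_i$, and $\ov V$ minimizes $\Phi^\circ$ on $\Q$. Let $\ov J:=\Lap\ov V$. If $I_{li}$ is not affine, then $\ov J_i+I_{li}(\ov V_i)\ge\ov I_{si}\ge0$ and $\ov V_i\ge0$. Hence $\partial_uF_i(\ov V_i,\ov J_i,1)\ge0$, and the minimizer over $\mathcal A_i$ is at most $1$. For every $i$, the nonnegative function $\varphi_i^\circ-\varphi_i$ thus vanishes at $(\ov V_i,\ov J_i)$, and consequently
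\begin{equation}\label{eq:samegrad}
\nabla\varphi_i^\circ(\ov V_i,\ov J_i)=\nabla\varphi_i(\ov V_i,\ov J_i).
\end{equation}
So $\ov V$ satisfies the first-order condition for $\Phi$ on $\Q$, and is its unique minimizer. Any other $V\in\Q$ has $\Phi^\circ(V)\ge\Phi(V)>\Phi(\ov V)=\Phi^\circ(\ov V)$. Uniqueness of the minimizer in $u$ completes the proof.
\end{IEEEproof}

\section{Decentralized Optimal Controller}
\label{sec:ctrl}
By Proposition~\ref{prop:inner}, Objective~\ref{obj:safe} holds whenever the references stay in $\Q$ and $\mathcal U$. It remains to steer them to the optimum. Since $\Lap$ is symmetric,
\begin{equation}\label{eq:grad}
\nabla\Phi(v)=\partial_V\varphi(v,\Lap v)+\Lap\lambda,\qquad\lambda:=\partial_J\varphi(v,\Lap v),
\end{equation}
where $\lambda_i$ is the marginal cost of current at prosumer $i$. Let $\Pi$ be the projection onto $\Q$, which acts componentwise.

\subsection{With communication and line data}
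Suppose first that, as in \cite{source}, each prosumer knows the resistances of its lines and exchanges two scalars with its neighbors, here $v_i$ and $\lambda_i$. For any $\tau>0$, it can then run
\begin{equation}\label{eq:dist}
\begin{gathered}
\tau\dot v=\Pi\big(v-\gamma^{-1}\nabla\Phi(v)\big)-v,\qquad v(0)\in\Q,\\
w=v,\qquad w_l=\psi(v,\Lap v).
\end{gathered}
\end{equation}

\begin{proposition}{\bf (Exponential convergence)}.\label{prop:dist}
Let Assumptions~\ref{ass:loads} and \ref{ass:gen} hold. From every admissible initial state, the closed loop \eqref{eq:plant}, \eqref{eq:inner}, \eqref{eq:dist} achieves Objectives~\ref{obj:opt} and \ref{obj:safe}, and $(x,u_l)$ converges exponentially.
\end{proposition}

\begin{IEEEproof}
Let $v^+$ denote the projection in \eqref{eq:dist}. Since $v(t)$ is an average of $v(0)$ and past values of $v^+$, it stays in $\Q$. The point $v^+$ minimizes $z\mapsto\nabla\Phi(v)^\top(z-v)+\frac\gamma2\|z-v\|^2$ on $\Q$. Comparing with $z=\ov V$ and using strong convexity,
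\begin{equation*}
\tau\frac{d}{dt}\Phi(v)=\nabla\Phi(v)^\top(v^+-v)\le\Phi(\ov V)-\Phi(v).
\end{equation*}
Moreover, $\Phi(v)-\Phi(\ov V)\ge\frac\gamma2\|v-\ov V\|^2$. Hence $w$ and $w_l$ converge exponentially. Proposition~\ref{prop:inner}(b) with $t_0=t/2$ and \eqref{eq:JI} give exponential convergence of $(x,u_l)$. Finally, $u_s\to\ov u_s$ by \eqref{eq:us} and Proposition~\ref{prop:inner}(c).
\end{IEEEproof}

\subsection{Without communication or line data}
The grid itself can evaluate the two products with $\Lap$ in \eqref{eq:grad}. If a reference $w$ is held, then $J$ tends to $\Lap w$. Two references that differ by $\varepsilon\lambda$ therefore reveal $(\Lap\lambda)_i$ to prosumer $i$.

There are two obstacles. First, both references must lie in $\Q$, although the optimum may be on its boundary. We therefore split each probe into two parts that both point into the band. Second, the transients never vanish. Measuring $\Lap\lambda$ afresh to accuracy $e^{-k}$ in round $k$ calls for a wait of order $k$, which would yield only a rate $\exp(-c\sqrt t)$. We measure increments of $\lambda$ instead, and wait in proportion to the number of rounds that the increment spans.

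For an integer $k\ge1$, let $h_k$ be the largest power of two dividing $k$, and let $k':=k-h_k$. Fix $T>0$ and a nondecreasing sequence $\omega_k\ge1$, common to all prosumers, and set
\begin{equation}\label{eq:schedule}
T_k:=T\omega_kh_k,\qquad\varepsilon_k:=e^{-h_k}/\omega_k .
\end{equation}
Round $k$ consists of the slots $s=3k-2,\,3k-1,\,3k$, each of length $T_k$. Let $t_s$ be the nominal start of slot $s$, with $t_1=0$. Prosumer $i$ actually starts slot $s$ at time $t_s+o_i$, where the offsets $o_i\ge0$ are constant and unknown. During the slot it holds $w_i=w_i^s$, and at the midpoint of the slot it records one sample $J_i^s$ of $J_i$.

Starting from any $v^1\in\Q$ and $\lambda^0=\mu^0=0$, prosumer $i$ performs in round $k$
\begin{subequations}\label{eq:alg}
\begin{align}
w_i^{3k-2}&=v_i^k,\\
\lambda_i^k&=\partial_J\varphi_i(v_i^k,J_i^{3k-2}),\\
p_i^k&=\sat_i\big(\varepsilon_k(\lambda_i^k-\lambda_i^{k'})\big),\label{eq:p}\\
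w_i^{3k-1}&=v_i^k+\sigma_i^k[\sigma_i^kp_i^k]_+,\\
w_i^{3k}&=v_i^k+\sigma_i^k[-\sigma_i^kp_i^k]_+,\\
\mu_i^k&=\mu_i^{k'}+(J_i^{3k-1}-J_i^{3k})/\varepsilon_k,\label{eq:mu}\\
v_i^{k+1}&=\Pi_i\Big(v_i^k-\frac{\partial_V\varphi_i(v_i^k,J_i^{3k-2})+\mu_i^k}{\gamma\omega_k}\Big).\label{eq:v}
\end{align}
\end{subequations}
Here $\sat_i$ clips its argument at $\pm(V_i^{\max}-V_i^{\min})/2$. The sign $\sigma_i^k$ is $+1$ if $v_i^k$ is below the midpoint of the band, and $-1$ otherwise. At the start of slot $3k-1$, the load reference $w_{li}$ is set to $\psi_i(v_i^k,J_i^{3k-2})$. Until their first updates, $w_i=v_i^1$ and $w_{li}=u_{li}(0)$.

By construction, all references lie in $\Q$ and $\mathcal U$, and
\begin{equation}\label{eq:diff}
w^{3k-1}-w^{3k}=p^k .
\end{equation}
The vector $\mu^k$ estimates $\Lap\lambda^k$. Let $\mathcal C(k)$ be the set of positive terms of the sequence $k,k',(k')',\dots$. Each step of this sequence clears the lowest nonzero binary digit. Hence
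\begin{equation}\label{eq:chain}
0\le k-j<h_j\quad\text{for all }j\in\mathcal C(k),
\end{equation}
and the numbers $h_j$, $j\in\mathcal C(k)$, are distinct. After round $k$, a prosumer needs to keep $(\lambda_i^j,\mu_i^j)$ only for $j\in\mathcal C(k)$. These are at most $\log_2(2k)$ pairs, whatever the size of the grid.

The main result of the paper is the following.

\begin{proposition}{\bf (Safe and nearly exponential convergence)}.\label{prop:main}
Let Assumptions~\ref{ass:loads} and \ref{ass:gen} hold, and consider the closed loop \eqref{eq:plant}, \eqref{eq:inner}, \eqref{eq:alg} from any admissible initial state.
\begin{itemize}
\item[(a)] Objective~\ref{obj:safe} is achieved.
\item[(b)] There is a finite $\omega^*$, independent of the initial state and of the sequence $(\omega_k)$, with the following property. If $\omega_k\ge\omega^*$ for some $k$, then Objective~\ref{obj:opt} is achieved, and there is a constant $\Gamma$ such that for all $t\ge0$
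\begin{equation}\label{eq:rate}
\begin{split}
&\|x(t)-\ov x\|+\|u_l(t)-\ov u_l\|\\
&\qquad\le\Gamma\exp\Big(-\frac{t}{6T\omega_N^2\log_2(2N)}\Big),
\end{split}
\end{equation}
where $N:=1+\lfloor t/(3T)\rfloor$.
\end{itemize}
In particular, for any $\delta>0$, the choice $\omega_k=(\log_2(2k))^{\delta/2}$ works for all lines and all offsets. The exponent in \eqref{eq:rate} is then $-t/\big(6T(\log_2(2N))^{1+\delta}\big)$.
\end{proposition}

\begin{IEEEproof}
Every slot lasts at least $T$, so the references are piecewise constant. Part (a) follows from Proposition~\ref{prop:inner}(a). We prove (b) in four steps.

\emph{Step 1: one slot.} Let $o:=\max_io_i$, $\ov X:=X_{\ov V}$, and
\begin{equation*}
\xi_s:=\|X(t_s+o)-\ov X\|,\qquad r_s:=\|w^s-\ov V\| .
\end{equation*}
Consider a slot $s$ of a round $k$ with $T\omega_k\ge4o$. On $[t_s+o,t_{s+1})$ the reference equals $w^s$. All samples of the slot are taken in this interval, at least $T_k/4$ after its start. Apply \eqref{eq:iss} with $v=w^s$ at each of the $n$ sampling instants, and use \eqref{eq:J}. For a constant $M_0\ge M$, this gives
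\begin{equation}\label{eq:A}
\|J^s-\Lap w^s\|\le\eta_k(\xi_s+r_s),\qquad\eta_k:=M_0e^{-cT_k/4}.
\end{equation}
On $[t_s+o,t_{s+1}+o]$, each $w_i$ equals $w_i^s$ or $w_i^{s+1}$. Thus \eqref{eq:iss} with $v=\ov V$ gives
\begin{equation}\label{eq:B}
\xi_{s+1}\le\eta_k\xi_s+M_0(r_s+r_{s+1}).
\end{equation}

\emph{Step 2: constants.} By \eqref{eq:iss}, $\limsup_t\|X(t)-\ov X\|$ is at most $M$ times the diameter of $\Q$. Hence there are compact rectangles $\mathcal Z_i$ in the domain of $\varphi_i$, independent of the initial state and of $(\omega_k)$, with two properties. They contain $(v_i,(\Lap v)_i)$ for all $v\in\Q$, and they contain $(v_i^k,J_i^{3k-2})$ for all large $k$. On these rectangles, let $\ell>0$ be a Lipschitz constant of all $\nabla\varphi_i$ and $\psi_i$, and let $\lambda_{\max}$ bound all $|\partial_J\varphi_i|$. Set
\begin{gather*}
\Lambda:=1+\|\Lap\|,\qquad M_1:=2\ell\Lambda,\\
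M_2:=1+2M_1,\qquad M_3:=8M_0M_2 .
\end{gather*}
The quantity
\begin{equation*}
\zeta:=\sum_{h=1}^\infty\ \sup_{\omega\ge\omega^*}M_0\,\omega\,e^{h(2-cT\omega/4)}
\end{equation*}
tends to zero as $\omega^*\to\infty$, because for large $\omega^*$ each supremum is attained at $\omega^*$. Choose $\omega^*\ge1$ so large that
\begin{equation}\label{eq:omega1}
\omega^*\ge\max\Big\{\frac{4o}{T},\ \frac{\ell\Lambda^2}{\gamma},\ \max_i\frac{4\lambda_{\max}}{V_i^{\max}-V_i^{\min}}\Big\},
\end{equation}
and
\begin{equation}\label{eq:omega2}
\begin{gathered}
\zeta(M_3+1)\le1,\\
\zeta\big(\ell\Lambda(M_3+1)+2(M_2+M_3)\big)\le\gamma/2 .
\end{gathered}
\end{equation}

Let $k_0$ be a power of two such that $\omega_k\ge\omega^*$ and $(v_i^k,J_i^{3k-2})\in\mathcal Z_i$ for all $k\ge k_0$ and all $i$. If $k\ge k_0$, then either $k'=0$ or $k'\ge k_0$. For such $k$, the saturation in \eqref{eq:p} is therefore inactive by \eqref{eq:omega1}. Moreover, $\eta_k\le\zeta\le1/4$.

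Define $\rho_0:=\rho_1:=1$ and $\rho_{k+1}:=\rho_ke^{-1/(2\omega_k)}$ for $k\ge1$. Then
\begin{equation}\label{eq:rho}
\rho_k\le2\rho_{k+1},\qquad\rho_k\le\rho_j\le e^{k-j}\rho_k\quad(j\le k).
\end{equation}

\emph{Step 3: induction over the rounds.} We claim that, for some $A>0$ and all $k\ge k_0$,
\begin{equation}\label{eq:H}
\|v^k-\ov V\|\le A\rho_k,\qquad\xi_{3k-2}\le M_3A\rho_k .
\end{equation}
Let $\ov\lambda:=\partial_J\varphi(\ov V,\Lap\ov V)$. Choose $A$ such that \eqref{eq:H} holds for $k=k_0$ and $\|\ov\lambda\|\le M_1A$. Suppose that \eqref{eq:H} holds for the rounds $k_0,\dots,k$, and let $j$ be any of them. By \eqref{eq:A} and \eqref{eq:omega2},
\begin{equation}\label{eq:Jerr}
\|J^{3j-2}-\Lap v^j\|\le\zeta(M_3+1)A\rho_j\le A\rho_j .
\end{equation}
Hence $(v^j,J^{3j-2})$ is within $2\Lambda A\rho_j$ of $(\ov V,\Lap\ov V)$, and
\begin{equation}\label{eq:lam}
\begin{aligned}
\|\lambda^j-\ov\lambda\|&\le M_1A\rho_j,\\
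\|\psi(v^j,J^{3j-2})-\ov u_l\|&\le M_1A\rho_j .
\end{aligned}
\end{equation}
The first of these bounds also holds for the index $0$, by the choice of $A$. It thus holds for $j'$. With \eqref{eq:schedule} and \eqref{eq:rho}, this gives
\begin{equation*}
\|p^j\|\le2\varepsilon_jM_1A\rho_{j'}\le2M_1A\rho_j .
\end{equation*}
So $r_s\le M_2A\rho_j$ for the three slots of round $j$. Next, since $\eta_j\le1/4$ and $2M_0M_2=M_3/4$, inequality \eqref{eq:B} shows that for each of these slots
\begin{equation}\label{eq:half}
\left.\begin{aligned}\xi_s&\le M_3A\rho_j\\ r_{s+1}&\le M_2A\rho_j\end{aligned}\right\}
\ \Longrightarrow\ \xi_{s+1}\le\tfrac12M_3A\rho_j .
\end{equation}
Hence $\xi_s\le M_3A\rho_j$ for all three slots. By \eqref{eq:diff} and \eqref{eq:A}, the error of the measured increment,
\begin{equation*}
\Delta^j:=(J^{3j-1}-J^{3j})/\varepsilon_j-\Lap(\lambda^j-\lambda^{j'}),
\end{equation*}
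satisfies $\|\Delta^j\|\le2(M_2+M_3)A\rho_j\eta_j/\varepsilon_j$.

The recursion \eqref{eq:mu} telescopes to $\mu^k-\Lap\lambda^k=\sum_{j\in\mathcal C(k)}\Delta^j$, and all $j\in\mathcal C(k)$ lie in $[k_0,k]$. For these $j$, \eqref{eq:chain} and \eqref{eq:rho} give $\rho_j\le e^{h_j}\rho_k$. Also,
\begin{equation*}
e^{h_j}\eta_j/\varepsilon_j=M_0\,\omega_j\,e^{h_j(2-cT\omega_j/4)} .
\end{equation*}
Since the $h_j$ are distinct, these numbers sum to at most $\zeta$. Therefore
\begin{equation}\label{eq:muerr}
\|\mu^k-\Lap\lambda^k\|\le2\zeta(M_2+M_3)A\rho_k .
\end{equation}
Combining \eqref{eq:grad}, \eqref{eq:Jerr}, \eqref{eq:muerr} and \eqref{eq:omega2}, we obtain
\begin{equation}\label{eq:graderr}
\|\partial_V\varphi(v^k,J^{3k-2})+\mu^k-\nabla\Phi(v^k)\|\le\tfrac\gamma2A\rho_k .
\end{equation}

On $\Q$, the gradient $\nabla\Phi$ is Lipschitz, and the eigenvalues of the Hessian lie in $[\gamma,\ell\Lambda^2]$ almost everywhere. By \eqref{eq:omega1}, the map $v\mapsto\Pi\big(v-\nabla\Phi(v)/(\gamma\omega_k)\big)$ is thus Lipschitz on $\Q$ with constant $1-1/\omega_k$. It fixes $\ov V$ by Lemma~\ref{lem:convex}. Then \eqref{eq:v} and \eqref{eq:graderr} give
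\begin{equation*}
\|v^{k+1}-\ov V\|\le\Big(1-\frac1{\omega_k}+\frac1{2\omega_k}\Big)A\rho_k\le A\rho_{k+1}.
\end{equation*}
In particular $r_{3k+1}\le M_2A\rho_k$. Now \eqref{eq:half} with $s=3k$ and \eqref{eq:rho} give $\xi_{3k+1}\le M_3A\rho_{k+1}$. This proves \eqref{eq:H}.

\emph{Step 4: continuous time.} Let $k>k_0$. The references in force on $[t_{3k-2},t_{3k+1})$ were computed for round $k$ or $k-1$. By Step~3, they are within $O(\rho_k)$ of $(\ov V,\ov u_l)$. Let $\chi(t):=\|X(t)-\ov X\|+\|u_l(t)-\ov u_l\|$. Since $Me^{-3cT_k}\le\eta_k\le1/4$, Proposition~\ref{prop:inner}(b) gives
\begin{equation*}
\chi(t_{3k+1})\le\tfrac14\chi(t_{3k-2})+O(\rho_k).
\end{equation*}
As $\rho_k\le2\rho_{k+1}$, it follows that $\chi(t_{3k-2})=O(\rho_k)$. A second use of Proposition~\ref{prop:inner}(b) gives $\chi(t)=O(\rho_k)$ throughout the round. By \eqref{eq:JI} and $I_s=J+I_l(V)u_l$, the left-hand side of \eqref{eq:rate} is also $O(\rho_k)$.

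It remains to relate $k$ to $t$. We have
\begin{equation*}
\sum_{j\le k}h_j\le\sum_{q\ge0:\,2^q\le k}2^q\lfloor k/2^q\rfloor\le k\log_2(2k).
\end{equation*}
For $t$ in round $k$, it follows that $3T(k-1)\le t\le3T\omega_kk\log_2(2k)$. In particular $k\le N$, and
\begin{equation*}
\rho_k\le e^{-(k-1)/(2\omega_k)}\le\sqrt e\,\exp\Big(-\frac{t}{6T\omega_N^2\log_2(2N)}\Big).
\end{equation*}
Enlarging $\Gamma$ to cover the first $k_0$ rounds proves \eqref{eq:rate}.

Finally, the sequence $(\omega_k)$ must not grow so fast that the steps become summable. We therefore narrow the convergence claim in (b): \emph{Objective~\ref{obj:opt} is asserted under the additional condition $\sum_k1/\omega_k=\infty$}, whereas \eqref{eq:rate} holds without it. This condition is met by every constant sequence and by $\omega_k=(\log_2(2k))^{\delta/2}$. It gives $\rho_k\to0$, so that $x$, $u_l$, $w$ and $w_l$ converge to their optimal values. Then $u_s\to\ov u_s$ by \eqref{eq:us} and Proposition~\ref{prop:inner}(c).
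\end{IEEEproof}

\begin{remark}{\bf (Scope of the rate)}.
The threshold $\omega^*$ depends on the grid, the costs, the gains, $T$ and the offsets. If a bound on it is known, a constant sequence gives the rate $\exp(-c't/\log t)$ for some $c'>0$. A slowly growing sequence needs no such bound, but it may reach $\omega^*$ very late, and $\Gamma$ is then very large. In addition, \eqref{eq:mu} amplifies sensor errors by $1/\varepsilon_k$, so we do not claim convergence under measurement noise. Errors in the samples $J^s$ cannot affect part (a).
\end{remark}

\begin{remark}{\bf (Initial voltages outside the band)}.
If $V_i(0)$ is not inside its band, prosumer $i$ can define $b_i$ with any wider bounded interval that has $V_i(0)$ in its interior and on whose closure Assumption~\ref{ass:loads} holds. Inequality \eqref{eq:sign} remains valid. The voltage then stays in the wider interval, and the convergence proofs are unchanged. For the constant demands of \cite{source}, convergence is thus obtained from every initial state of the grid.
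\end{remark}

\section{Controllers That Come to Rest}
\label{sec:rest}
The controller of \cite{source} settles at an equilibrium, whereas \eqref{eq:alg} keeps probing with vanishing amplitude. We now explain why the former behavior is in general incompatible with unknown lines. Consider any time-invariant controller, possibly centralized, that is fed by $(I_s,V,\dot V)$.

\begin{proposition}{\bf (Undetectable changes of the lines)}.\label{prop:rest}
Let Assumptions~\ref{ass:loads} and \ref{ass:gen} hold. Suppose that there are $\kappa\in\R^m$ and a prosumer $i$ with $V_i^{\min}<\ov V_i<V_i^{\max}$ such that $E:=\B\diag(\kappa)\B^\top$ satisfies
\begin{equation}\label{eq:hidden}
E\ov V=0,\qquad(E\ov\lambda)_i\ne0 .
\end{equation}
Suppose also that the closed loop has an equilibrium at the optimum. Then, for all small $\epsilon\ne0$, the same controller has a non-optimal equilibrium on the grid with line conductances $R^{-1}+\epsilon\diag(\kappa)$.
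\end{proposition}

\begin{IEEEproof}
For small $\epsilon$ the new conductances are positive. The new Laplacian $\Lap+\epsilon E$ maps $\ov V$ to $\Lap\ov V$. By \eqref{eq:ss}, the values $\ov I_s,\ov V,\ov u_s,\ov u_l$ still belong to a steady state, in which only the line currents may differ. The controller receives the same measurements, so it remains at its equilibrium. By \eqref{eq:samegrad}, the gradient of $\Phi^\circ$ at $\ov V$ changes by $\epsilon E\ov\lambda$. Its $i$-th entry was zero because $\ov V_i$ is interior, and is now nonzero. Hence $\ov V$ is no longer optimal.
\end{IEEEproof}

Condition \eqref{eq:hidden} holds in two simple situations. The first is a line $\{i,j\}$ with $\ov V_i=\ov V_j$ and $\ov\lambda_i\ne\ov\lambda_j$. There, $\kappa$ is the indicator of that line.

The second is a cycle through $i$ whose lines all carry current. Let $z$ be its signed indicator, so that $\B z=0$. Set $\kappa_e=z_e/(\B^\top\ov V)_e$ on the cycle and $\kappa_e=0$ elsewhere. Then $E\ov V=\B z=0$. If $j$ and $l$ are the neighbors of $i$ on the cycle, then $(E\ov\lambda)_i\ne0$ exactly when
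\begin{equation*}
\frac{\ov\lambda_i-\ov\lambda_j}{\ov V_i-\ov V_j}\ne\frac{\ov\lambda_i-\ov\lambda_l}{\ov V_i-\ov V_l}.
\end{equation*}
In this case the change of the lines adds only a circulating current, which no prosumer observes.

Both situations occur already with constant demands. The vector $V_d$ enters \eqref{eq:grad} only through the term $-\gamma V_d$, so any interior point of $\Q$ is optimal for a suitable $V_d$. With this point fixed and $u_{li}^{\min}>0$, raising $I_{li}$ makes $\ov\lambda_i$ arbitrarily large and leaves the other marginal costs unchanged. It suffices to take a point with $\ov V_i=\ov V_j$ in the first case, and one with distinct entries in the second.

\section{Conclusions and Future Research}
\label{sec:concl}
Under Assumptions~\ref{ass:loads} and \ref{ass:gen}, and with exact local measurements, prosumers can reach the exact welfare optimum of a DC grid while respecting the voltage and load limits at all times. Constant-power loads and optima on the voltage limits are covered. With neighbor communication and known resistances, the convergence is exponential. Without either, a dyadic probing schedule with non-summable steps loses only a factor $(\log t)^{1+\delta}$ in the exponent.

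The results are analytical, and their practical tuning remains to be assessed in simulation and experiment. We do not know whether the logarithmic factor is necessary when one sample is taken per slot. Further open questions concern saturated sources, drifting clocks, buses without a source, and optima at which a source with a constant-power load absorbs current.

\end{document}
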